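# Differential Privacy without Sensitivity on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical exponential mechanism is private for every base measure, so it can be run on a grid at no cost in privacy. Minami, Arai, Sato and Nakagawa replaced its bounded sensitivity assumption by convexity and Lipschitz continuity of the loss, using a strongly log-concave prior on $\mathbb R^d$. We show that their guarantee does not survive restriction to a coarse grid, and we determine the price. Consider $n\ge2$ convex $L$-Lipschitz losses, inverse temperature $\beta$, and a discrete Gaussian prior of scale $\sigma$ on $h\mathbb Z^d$, where $d\ge2$ and $h\le\sigma$. Put $s=\beta L\sigma$ and $\Lambda=n\beta Lh$. For $\delta\le10^{-4}\min\{1,s^2\}$, the worst-case privacy level of the Gibbs posterior is, up to universal constants,

$$\varepsilon\asymp s^2+s\sqrt{\log(1/\delta)}+s\min\{\Lambda,\ \Lambda^{1/2}d^{1/4}\}.$$

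The last term is absent in continuous space. The upper bound follows from a dimension-free transport inequality for convex Lipschitz potentials on the integer lattice.

## 1 Introduction

Sampling from a data-dependent distribution is one of the basic ways to build a differentially private estimator. Given a dataset $D=(x_1,\dots,x_n)$, a loss $\ell$, a prior $\pi$ on a parameter space $\Theta$ and a number $\beta>0$, the *Gibbs posterior* is

$$G_{\beta,D}(\mathrm d\theta)\propto\exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i)\Big)\pi(\mathrm d\theta).\tag{1}$$

There are two standard analyses of its privacy. That of McSherry and Talwar [14] needs bounded sensitivity and allows any prior. That of Minami et al. [15] allows unbounded convex Lipschitz losses and needs a strongly log-concave prior. Gopi, Lee and Liu [5] found the exact form of the second guarantee. They also showed that it gives optimal rates for private convex optimization, gaining a factor of about $\sqrt d$ over the first. Under its own hypotheses, therefore, the theorem of [15] can be improved no further.

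What remains is to ask how much of the freedom in the prior can be recovered. The first case to consider is a prior supported on a grid. Grids arise when coefficients must be integers or have few bits, when the sampler is a lattice walk, and when a mechanism is specified exactly for a finite computer. The classical analysis is indifferent to this change. The analysis of [15] is not, because the midpoint of two grid points need not be a grid point.

Let the grid be $h\mathbb Z^d$, let the prior have scale $\sigma$, and let the losses be convex and $L$-Lipschitz. Throughout the paper we write

$$s:=\beta L\sigma,\qquad \Lambda:=n\beta Lh,\qquad \Gamma:=\min\{\Lambda,\ \Lambda^{1/2}d^{1/4}\}.\tag{2}$$

We prove the following statement.

**Claim 1.** Let $d,n\ge2$, $h\le\sigma$ and $0<\delta\le10^{-4}\min\{1,s^2\}$, and let $\pi$ be the discrete Gaussian. The least $\varepsilon$ for which (1) is $(\varepsilon,\delta)$-differentially private for all non-negative convex $L$-Lipschitz losses is within universal constant factors of $s^2+s\sqrt{\log(1/\delta)}+s\Gamma$.

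Table 1: Privacy of the Gibbs posterior for convex Lipschitz losses, up to constants.

| | Space | Prior | Privacy level |
|---|---|---|---|
| [15], [5] | $\mathbb R^d$ | Strongly log-concave | $\varepsilon\lesssim s^2+s\sqrt{\log(1/\delta)}$ |
| Theorem 5 | Grid, $h\le\sigma$ | Strongly log-concave product | $\varepsilon\lesssim s^2+s\sqrt{\log(1/\delta)}+s\Gamma$ |
| Theorem 6 | As in Claim 1 | Discrete Gaussian | $\varepsilon\gtrsim s^2+s\sqrt{\log(1/\delta)}+s\Gamma$ |

In the range of Claim 1, the formula has three consequences.

- (More data can mean less privacy) With all other parameters fixed, the worst-case $\varepsilon$ grows like $\sqrt n$, already in the plane. In continuous space the bound does not depend on $n$.

- (A dimension-free critical width) When $s\le1$ and $d\ge\log(1/\delta)$, the continuous guarantee is preserved up to a constant exactly when $h\lesssim\sqrt{\log(1/\delta)}/(n\beta L)$. At this width the potential can vary by order $\sqrt d$ or more within one cell, so a pointwise comparison with the continuous posterior cannot prove the result.

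- (Loss of the $\sqrt d$ gain) Take the calibration that is optimal for private risk minimization, and a grid just fine enough to guarantee the target accuracy under rounding. Then the worst-case $\varepsilon$ is no better in order than that of the classical exponential mechanism (Section 3.3).

These results concern posteriors *defined* on a grid. Rounding an exact sample of the continuous posterior is post-processing and costs no privacy.

### 1.1 Related work

The continuous theory of [15, 5] was extended to general norms in [6]. Zhou and Liu [19] express the Rényi privacy of posterior sampling through exponential moments of the log-likelihood ratio. For generalized linear models with Gaussian priors, they bound these moments by continuous strong log-concavity.

Privacy on finite computers is studied in [2], and exact implementation of the classical exponential mechanism in [10]. The discrete Gaussian mechanism [4] is a case of (1) with linear losses, where the posterior is a product measure. Kalinin and Pagh [11] discretize Gaussian noise by post-processing. Bassily, Smith and Thakurta [3] use the grid walk of [1], on cells so small that the potential is nearly constant on each. In the present setting that approach requires $h\lesssim1/(n\beta L\sqrt d)$.

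Our upper bound starts from the discrete Prékopa–Leindler inequality of Klartag and Lehec [12], in the entropic form of Gozlan, Roberto, Samson and Tetali [7]. Versions on $\mathbb Z^d$ appear in [9, 18]. Applied directly to a convex potential, they pay for a rounding error of length $h\sqrt d/2$, which accounts for the branch $\Lambda^{1/2}d^{1/4}$ of $\Gamma$. The main new points here are the dimension-free branch and the lower bound matching both branches. We also use Marton's sequential coupling and weak transport cost [13]. The idea that a choice among many midpoints produces extra entropy appears, for the hypercube, in Ollivier and Villani [16].

For comparison, an arbitrary $\lambda$-Lipschitz perturbation of a continuous Gaussian potential shifts the concentration profile by $O(\lambda\sigma)$ standard deviations [8]. For a convex perturbation on a grid and convex test functions, our shift is $O(\lambda h)$ standard deviations.

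### 1.2 Notations

Norms and Lipschitz constants are Euclidean. A function $V$ is $\sigma^{-2}$-strongly convex if $V-\|\cdot\|^2/(2\sigma^2)$ is convex. We write $H$ for Shannon entropy, $I$ for mutual information and $D_{\mathrm{KL}}$ for the Kullback–Leibler divergence. We use the standard inequality

$$\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\le D_{\mathrm{KL}}(p,q).\tag{3}$$

The letters $c,C,C_0,C_1$ denote positive universal constants, which we do not optimize.

## 2 Differential privacy in continuous space

This section recalls the definition of privacy and the guarantee that we take as a benchmark.

### 2.1 Differential privacy

Two datasets in $\mathcal X^n$ are adjacent if they differ in one entry.

**Definition 2.** A family $(\rho_D)_{D\in\mathcal X^n}$ of probability measures is $(\varepsilon,\delta)$-differentially private if $\rho_D(A)\le e^\varepsilon\rho_{D'}(A)+\delta$ for all adjacent $D,D'$ and all events $A$.

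### 2.2 The Gibbs posterior with a log-concave prior

**Theorem 3** ([15, Theorem 7]). Let $\Theta=\mathbb R^d$, and let $-\log\pi$ be twice differentiable and $\sigma^{-2}$-strongly convex. Let each $\ell(\cdot,x)$ be non-negative, convex and $L$-Lipschitz, and let $\beta\le1$. Then (1) is $(\varepsilon,\delta)$-differentially private with $\varepsilon=2s^2+s\sqrt{8\log(1/\delta)}$.

By [5, Theorem 4.1], for every $\beta>0$ adjacent posteriors are in fact at least as hard to distinguish as $N(0,1)$ and $N(2s,1)$. Linear losses with a Gaussian prior attain this bound.

## 3 Differential privacy on a grid

We now state the two halves of Claim 1.

### 3.1 Upper bound

**Assumption 4.** Let $0<h\le\sigma$.

(i) $\Theta$ is $h\mathbb Z^d$, or its non-empty intersection with a product of intervals.

(ii) Each $\ell(\cdot,x)$ is a non-negative convex $L$-Lipschitz function on $\mathbb R^d$.

(iii) $\pi(\theta)\propto\exp(-\sum_{i=1}^dV_i(\theta_i))$ on $\Theta$, where each $V_i$ is $\sigma^{-2}$-strongly convex.

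**Theorem 5.** Under Assumption 4, for every $\beta>0$ and $\delta\in(0,1)$, the Gibbs posterior is $(\varepsilon,\delta)$-differentially private with

$$\varepsilon=C\big(s^2+s\sqrt{\log(1/\delta)}+s\Gamma\big).$$

### 3.2 Lower bound

Let $\Theta=h\mathbb Z^d$ and $\pi(\theta)\propto\exp(-\|\theta\|^2/2\sigma^2)$. Define $\varepsilon^*(\delta)$ as the infimum of the $\varepsilon$ for which (1) is $(\varepsilon,\delta)$-differentially private for every $\mathcal X$ and every loss satisfying Assumption 4(ii).

**Theorem 6.** If $d,n\ge2$, $h\le\sigma$ and $0<\delta\le10^{-4}\min\{1,s^2\}$, then

$$\varepsilon^*(\delta)\ge c\big(s^2+s\sqrt{\log(1/\delta)}+s\Gamma\big).$$

In the example behind the last term, $n-1$ records create a narrow convex valley that is slightly tilted against the first coordinate axis. The floor of the valley passes through two distant grid points. Halfway between them it misses the grid by $h/2$ in many coordinates at once. The posterior thus has two separated modes, and the remaining record moves mass from one to the other.

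**Corollary 7.** Put

$$h^*:=\frac1{n\beta L}\max\Big\{\sqrt{\log(1/\delta)},\ \frac{\log(1/\delta)}{\sqrt d}\Big\}.$$

Under Assumption 4, if $h\le h^*$ then one can take $\varepsilon=2C(s^2+s\sqrt{\log(1/\delta)})$. Under the hypotheses of Theorem 6, if $h\ge h^*$ then $\varepsilon^*(\delta)\ge cs\sqrt{(h/h^*)\log(1/\delta)}$.

Indeed, $\Gamma^2\le\log(1/\delta)$ in the first case, and $\Gamma^2\ge(h/h^*)\log(1/\delta)$ in the second.

No other choice of positive weights on the grid restores a guarantee that is uniform in $n$.

**Proposition 8.** Let $d\ge2$, and let $\pi$ be any probability measure with support $h\mathbb Z^d$. Fix $\beta,L,\varepsilon>0$ and $\delta<1$. For every sufficiently large $n$, there is a non-negative convex $L$-Lipschitz loss for which (1) is not $(\varepsilon,\delta)$-differentially private.

Both lower bounds use non-smooth losses. For a particular smooth loss, such as the logistic loss, we claim only the upper bound.

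### 3.3 Example: Empirical risk minimization

Suppose that we want excess empirical risk of order $\alpha\le L\rho$, relative to parameters of norm at most $\rho$. The continuous Gibbs posterior with prior $N(0,\sigma^2I)$ has expected excess risk at most $(d+\rho^2/2\sigma^2)/(n\beta)$ [5]. The choices $\sigma=\rho/\sqrt d$ and $\beta=d/(n\alpha)$ give risk at most $3\alpha/2$ and

$$s=\frac{L\rho\sqrt d}{n\alpha}.$$

Rounding to a grid of width $h=\alpha/(L\sqrt d)$ changes the risk of any parameter by at most $\alpha/2$, so this grid is fine enough for accuracy. However, it has $\Lambda=\Gamma=\sqrt d$. For $d,n,\delta$ as in Theorem 6, the grid posterior with the same calibration therefore satisfies

$$\varepsilon^*(\delta)\ge c\,\frac{L\rho\,d}{n\alpha}.$$

The classical exponential mechanism already achieves this order with $\delta=0$ [3]. By Theorem 5, refining the grid to $h=\alpha/(Ld)$ restores the continuous privacy guarantee up to a constant.

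## 4 Rounding Arguments

From now on we take $h=1$ and $\sigma\ge1$. This loses nothing, since the substitution $\theta\mapsto\theta/h$ leaves $s$, $\Lambda$ and $\Gamma$ unchanged.

The following inequality takes the place of the logarithmic Sobolev inequality used in [15].

**Theorem 9.** Let $\Theta\subset\mathbb Z^d$ be a finite box, and let $\pi$ satisfy Assumption 4(iii) with $\sigma\ge1$. Let $U:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, let $\mu\propto e^{-U}\pi$, and put $\Gamma^2=\min\{\Lambda^2,\Lambda\sqrt d\}$. For all probability measures $\nu_0,\nu_1$ on $\Theta$ and every convex $1$-Lipschitz $g:\mathbb R^d\to\mathbb R$,

$$|\mathbb E_{\nu_0}g-\mathbb E_{\nu_1}g|\le C_0\sigma\sqrt{D_{\mathrm{KL}}(\nu_0,\mu)+D_{\mathrm{KL}}(\nu_1,\mu)+\Gamma^2}.$$

To prove it, we couple $\nu_0$ and $\nu_1$ and round the midpoint up or down in each coordinate according to independent random signs. Rounding can raise $U$ by order $\Lambda\sqrt d$. But on average a convex function can rise by much more than $\Lambda^2$ only if the rounded point reveals information about the signs. That same information is a gain in the entropy of the rounded point, and the gain pays for the rise.

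We need two known facts. The *monotone coupling* of laws $p,q$ on $\mathbb Z$ is obtained by applying their quantile functions to the same uniform variable.

**Lemma 10** ([7, Theorem 8]). Let $(Y,Z)$ be the monotone coupling of finitely supported laws $p,q$ on $\mathbb Z$. Put $M^-=\lfloor(Y+Z)/2\rfloor$ and $M^+=\lceil(Y+Z)/2\rceil$. Then $H(M^-)+H(M^+)\ge H(p)+H(q)$.

**Lemma 11** (compare [17]). Let $S$ be uniform on $\{-1,1\}^d$, let $M$ be a random variable with finitely many values, and let $u$ be an $\mathbb R^d$-valued function. Then

$$\mathbb E\langle S,u(M)\rangle\le I(S;M)+\tfrac12\mathbb E\|u(M)\|^2.$$

This is the Donsker–Varadhan inequality for the function $\langle S,u(M)\rangle-\frac12\|u(M)\|^2$. Its exponential has mean at most one when $S$ and $M$ are independent.

We next record what Lemma 10 gives in one dimension, following [7, Section 3]. Let $\pi\propto e^{-V}$ on a finite interval of $\mathbb Z$, with $V$ being $\sigma^{-2}$-strongly convex. Let $p,q$ be laws on this interval, with $Y,Z,M^\pm$ as in Lemma 10. Let $S$ be an independent fair sign, put $M=M^S$, and let $m$ be the law of $M$. Define

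$$\chi(r):=r^2-\mathbf 1\{r\text{ is odd}\},$$

$$a:=\mathbb E\chi(Y-Z),\qquad j:=I(S;M),\qquad\kappa:=D_{\mathrm{KL}}(p,\pi)+D_{\mathrm{KL}}(q,\pi).$$

The points $M^\pm$ lie between $Y$ and $Z$ and have sum $Y+Z$. They also satisfy $(M^-)^2+(M^+)^2=Y^2+Z^2-\chi(Y-Z)/2$. Writing $V$ as a quadratic plus a convex function, we obtain

$$\mathbb EV(M)\le\tfrac12\big(\mathbb EV(Y)+\mathbb EV(Z)\big)-\frac a{8\sigma^2}.\tag{4}$$

Together with $H(M)\ge H(M\mid S)$ and Lemma 10, this gives

$$D_{\mathrm{KL}}(m,\pi)+\frac a{8\sigma^2}\le\frac\kappa2.\tag{5}$$

Since $\chi(\pm1)=0$, these inequalities say nothing about unit moves. In high dimension, unit moves can carry all of the transport. The next lemma shows that the information $j$ controls them.

**Lemma 12.** In the setting above, with $\sigma\ge1$,

$$\mathbb E\Big[\big(\mathbb E[\,|Y-Z|\mid Y]\big)^2\Big]\le C_1(\sigma^2j+a+\kappa).$$

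It is essential that $\kappa$ is not multiplied by $\sigma^2$, because the posterior can be very far from the prior.

## 5 Proofs

We prove Lemma 12, Theorem 9 and Theorem 5 in this order, and then the lower bounds.

*Proof of Lemma 12.* Translate so that $0$ is a mode of $\pi$. For $k\ne0$ in the interval, let $k'$ be the neighbor of $k$ closer to $0$, and let $e_k=\{k',k\}$. Set

$$w_k=\mathbb P(\{Y,Z\}=e_k),\qquad b_k=\min\{1,w_k/\pi_k\},\qquad T=\sum_{k\ne0}w_kb_k,$$

and $b_0=0$. Note that $\sum_k\pi_kb_k^2\le T$. Let $f$ be the non-decreasing function with $f(0)=0$ and $|f(k)-f(k')|=b_k$. If $\{Y,Z\}=e_k$, then $\{M^-,M^+\}=e_k$. Hence

$$\mathbb E[Sf(M)]=\tfrac12\mathbb E[f(M^+)-f(M^-)]\ge T/2.\tag{6}$$

*Step 1: the second moment of $f$ under $\pi$.* Since $0$ is a mode, $V(l+1)-V(l)\ge l/\sigma^2$ for $l\ge0$. Thus $\pi_k/\pi_i\le e^{-(k-i)^2/2\sigma^2}$ for $1\le i\le k$, and

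$$\sqrt{\pi_k}\,f(k)\le\sum_{i=1}^ke^{-(k-i)^2/4\sigma^2}\sqrt{\pi_i}\,b_i.$$

The negative side is treated in the same way. Since $\sum_{r\ge0}e^{-r^2/4\sigma^2}\le3\sigma$, Young's convolution inequality gives $\mathbb E_\pi f^2\le9\sigma^2T$.

*Step 2: the second moment under $m$.* Let $(N,N')$ be the monotone coupling of $m$ and $\pi$. Applying (5) to the pair $(m,\pi)$ and then to $(p,q)$ gives

$$\mathbb E\chi(N-N')\le4\sigma^2D_{\mathrm{KL}}(m,\pi)\le2\sigma^2\kappa.$$

The function $f$ is $1$-Lipschitz, and $r^2\le2\chi(r)$ for $|r|\ge2$. Considering $|N-N'|\le1$ and $|N-N'|\ge2$ separately, we get

$$(f(N)-f(N'))^2\le b_N^2+b_{N'}^2+2\chi(N-N').$$

We have $\mathbb Eb_{N'}^2\le T$. From $m_k\le2\pi_k+2(\sqrt{m_k}-\sqrt{\pi_k})^2$, (3) and (5), we also have $\mathbb Eb_N^2\le2T+\kappa$. Consequently

$$\mathbb Ef(M)^2\le18\sigma^2T+2(3T+\kappa+4\sigma^2\kappa)\le\sigma^2(24T+10\kappa).\tag{7}$$

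*Step 3: a bound on $T$.* Apply Lemma 11 with $u=f/(48\sigma^2)$. By (6) and (7),

$$\frac T{96\sigma^2}\le j+\frac T{192\sigma^2}+\frac{5\kappa}{2304\sigma^2}.$$

Therefore $T\le192\sigma^2j+\kappa$.

*Step 4: unit moves.* Let $\varphi_k=\mathbb P(|Y-Z|=1\mid Y=k)$ and $w_{l,k}=\mathbb P(Y=k,\ \{Y,Z\}=e_l)$. Then $p_k\varphi_k=\sum_lw_{l,k}$, where the sum runs over the at most two edges $e_l$ containing $k$. For such an edge, $\pi_l\le\pi_k$ and $w_{l,k}\le\min\{p_k,w_l\}$.

If $p_k\ge\pi_k/4$, it follows that $w_{l,k}/p_k\le4b_l$, and so

$$p_k\varphi_k^2\le2\sum_l\frac{w_{l,k}^2}{p_k}\le8\sum_lw_{l,k}b_l.$$

If $p_k<\pi_k/4$, then $p_k\varphi_k^2\le p_k\le(\sqrt{\pi_k}-\sqrt{p_k})^2$. Summing over $k$ and using (3) gives $\mathbb E\varphi_Y^2\le8T+\kappa$.

The longer moves satisfy $\mathbb E[(Y-Z)^2\mathbf 1\{|Y-Z|\ge2\}]\le2a$. By Jensen's inequality, the left side of the lemma is at most $2(8T+\kappa)+4a$. Step 3 completes the proof. $\square$

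*Proof of Theorem 9.* Write $K=D_{\mathrm{KL}}(\nu_0,\mu)+D_{\mathrm{KL}}(\nu_1,\mu)$. By symmetry, it suffices to bound $\mathbb E_{\nu_0}g-\mathbb E_{\nu_1}g$ from above.

*Step 1: the coupling.* Construct $Y\sim\nu_0$ and $Z\sim\nu_1$ one coordinate at a time. Given $\mathcal F_{i-1}=(Y_{<i},Z_{<i})$, draw $(Y_i,Z_i)$ from the monotone coupling of the conditional laws $\nu_0(\theta_i\in\cdot\mid Y_{<i})$ and $\nu_1(\theta_i\in\cdot\mid Z_{<i})$. Let $a_i,j_i,\kappa_i$ be the quantities of Section 4 for this pair and the $i$-th factor of $\pi$. Put $A=\sum_i\mathbb Ea_i$ and $J=\sum_i\mathbb Ej_i$. By the chain rule,

$$\sum_i\mathbb E\kappa_i=D_{\mathrm{KL}}(\nu_0,\pi)+D_{\mathrm{KL}}(\nu_1,\pi)=:K_\pi.$$

Let $S$ be uniform on $\{-1,1\}^d$ and independent of $(Y,Z)$. Let $M_i$ be $(Y_i+Z_i)/2$ rounded up if $S_i=1$ and down otherwise. Then $M\in\Theta$.

*Step 2: entropy.* Put $\bar H=\frac12(H(\nu_0)+H(\nu_1))$. The vector $M_{<i}$ is a function of $(\mathcal F_{i-1},S_{<i})$. The signs other than $S_i$ are independent of $(\mathcal F_{i-1},S_i,M_i)$. The chain rule and Lemma 10 therefore give

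$$H(M\mid S)\ge\sum_iH(M_i\mid\mathcal F_{i-1},S_i)\ge\bar H,$$

$$H(M)\ge\sum_iH(M_i\mid\mathcal F_{i-1})=\sum_iH(M_i\mid\mathcal F_{i-1},S_i)+J\ge\bar H+J.$$

The first line says that $H(M)\ge\bar H+I(S;M)$. Averaging the two bounds yields

$$H(M)\ge\bar H+\tfrac12I(S;M)+\tfrac12J.\tag{8}$$

*Step 3: energy.* Put $\bar U=\frac12(\mathbb EU(Y)+\mathbb EU(Z))$. For each $\theta\in\Theta$ fix a subgradient $u(\theta)$ of $U$, so that $\|u(\theta)\|\le\Lambda$. By convexity,

$$\mathbb EU(M)\le\bar U+\mathbb E\big\langle u(M),\,M-\tfrac{Y+Z}2\big\rangle.$$

The $i$-th coordinate of $M-(Y+Z)/2$ is $S_i/2$ if $Y_i+Z_i$ is odd, and zero otherwise. When $Y_i+Z_i$ is even, $M$ does not depend on $S_i$, so $\mathbb E[S_iu_i(M)\mathbf 1\{Y_i+Z_i\text{ even}\}]=0$. The last term of the display thus equals $\frac12\mathbb E\langle S,u(M)\rangle$. Bounding it by Lemma 11 or by the Cauchy–Schwarz inequality, we obtain

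$$\mathbb EU(M)\le\bar U+\min\Big\{\frac{I(S;M)}2+\frac{\Lambda^2}4,\ \frac{\Lambda\sqrt d}2\Big\}\le\bar U+\frac{I(S;M)}2+\frac{\Gamma^2}2.\tag{9}$$

For every $\nu$, we have $D_{\mathrm{KL}}(\nu,\mu)=-H(\nu)+\mathbb E_\nu[U+\sum_iV_i]+\text{const}$. Combine (8), (9), and (4) for each coordinate. The terms $I(S;M)/2$ cancel, leaving

$$0\le D_{\mathrm{KL}}(\mathrm{Law}(M),\mu)\le\frac K2-\frac J2-\frac A{8\sigma^2}+\frac{\Gamma^2}2.$$

That is,

$$4\sigma^2J+A\le4\sigma^2(K+\Gamma^2).\tag{10}$$

*Step 4: the case $\Lambda\ge\sqrt d$.* Here $d\le\Gamma^2$. By (10),

$$\mathbb E\|Y-Z\|^2\le A+d\le5\sigma^2(K+\Gamma^2).$$

The theorem follows because $g$ is $1$-Lipschitz.

*Step 5: the case $\Lambda<\sqrt d$.* Here $\Gamma=\Lambda$. Taking a subgradient of $g$ at $Y$ gives

$$\mathbb Eg(Y)-\mathbb Eg(Z)\le W,\qquad W^2:=\sum_i\mathbb E\big[(\mathbb E[Y_i-Z_i\mid Y])^2\big].$$

Given $\mathcal F_i$, the law of $Y_{>i}$ is $\nu_0(\cdot\mid Y_{\le i})$, which does not involve $Z_{\le i}$. Hence

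$$\mathbb E[Y_i-Z_i\mid Y,Z_{<i}]=\mathbb E[Y_i-Z_i\mid\mathcal F_{i-1},Y_i].$$

Use Jensen's inequality, then Lemma 12 conditionally on $\mathcal F_{i-1}$, and then (10). This gives

$$W^2\le C_1(\sigma^2J+A+K_\pi)\le C_1\big(4\sigma^2(K+\Lambda^2)+K_\pi\big).\tag{11}$$

It remains to bound $K_\pi$. For the zero potential we have $\Lambda=0$ and $K=K_\pi$, so (11) gives $W^2\le5C_1\sigma^2K_\pi$ for any pair of measures. Apply this to a pair $(\pi,\nu)$, with the convex function $U$ as test function:

$$\mathbb E_\pi U-\mathbb E_\nu U\le\Lambda\sigma\sqrt{5C_1D_{\mathrm{KL}}(\nu,\pi)}\le\tfrac12D_{\mathrm{KL}}(\nu,\pi)+\tfrac52C_1\sigma^2\Lambda^2.$$

On the other hand, Jensen's inequality gives

$$D_{\mathrm{KL}}(\nu,\mu)=D_{\mathrm{KL}}(\nu,\pi)+\mathbb E_\nu U+\log\mathbb E_\pi e^{-U}\ge D_{\mathrm{KL}}(\nu,\pi)+\mathbb E_\nu U-\mathbb E_\pi U.$$

Thus $D_{\mathrm{KL}}(\nu,\pi)\le2D_{\mathrm{KL}}(\nu,\mu)+5C_1\sigma^2\Lambda^2$ for every $\nu$. In particular $K_\pi\le2K+10C_1\sigma^2\Lambda^2$. Substituting into (11) yields $W^2\le C_0^2\sigma^2(K+\Lambda^2)$. $\square$

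*Proof of Theorem 5.* We may assume that $\Theta$ is finite. Indeed, the posteriors on an exhausting sequence of finite boxes converge in total variation, and the inequality of Definition 2 passes to the limit.

Let $P$ and $Q$ be the posteriors of adjacent datasets, whose differing entries are $x$ and $x'$ respectively. Put $F=\beta(\ell(\cdot,x')-\ell(\cdot,x))$. Then

$$\log\frac PQ=F-\mathbb E_PF+D_{\mathrm{KL}}(P,Q).$$

Both $P$ and $Q$ have the form required by Theorem 9, and $F$ is a difference of two convex $\beta L$-Lipschitz functions. With $t=2C_0s$, it follows that

$$|\mathbb E_\nu F-\mathbb E_\mu F|\le t\big(\sqrt{D_{\mathrm{KL}}(\nu,\mu)}+\Gamma\big)\qquad\text{for }\mu\in\{P,Q\}\text{ and all }\nu.\tag{12}$$

First take $(\nu,\mu)=(P,Q)$. Since $\mathbb E_PF-\mathbb E_QF=D_{\mathrm{KL}}(P,Q)+D_{\mathrm{KL}}(Q,P)$, we get $D_{\mathrm{KL}}(P,Q)\le t^2+2t\Gamma$.

Next let $E=\{F-\mathbb E_PF>t(\sqrt{\log(1/\delta)}+\Gamma)\}$. If $P(E)\ge\delta$, then $\nu=P(\cdot\mid E)$ has $D_{\mathrm{KL}}(\nu,P)\le\log(1/\delta)$, which contradicts (12). So $P(E)<\delta$. Outside $E$,

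$$\log\frac PQ\le t^2+t\sqrt{\log(1/\delta)}+3t\Gamma=:\varepsilon.$$

Hence $P(B)\le e^\varepsilon Q(B)+\delta$ for every event $B$. $\square$

*Proof of Theorem 6.* Put $\eta=\beta L$, so that $s=\eta\sigma$ and $\Lambda=n\eta$.

*Step 1: a test.* Let $U$ be convex and $(n-1)\eta$-Lipschitz. Define

$$\mu\propto e^{-U}\pi,\qquad P\propto e^{\eta\theta_1}\mu,\qquad Q\propto e^{-\eta\theta_1}\mu.$$

Then $P$ and $Q$ are the posteriors of adjacent datasets. The $n-1$ common records have loss $U/((n-1)\beta)$, and the last record has loss $-L\theta_1$ or $L\theta_1$.

These losses may take negative values. Replacing each loss $\ell$ by $\max\{\ell+t,0\}$ makes it admissible. By monotone convergence, the resulting posteriors tend to $P$ and $Q$ in total variation as $t\to\infty$. So any guarantee that holds for all admissible losses holds for $(P,Q)$.

Suppose that $\theta_1$ has a symmetric law under $\mu$. We claim that

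$$r\ge\sigma\quad\text{and}\quad P(\theta_1\ge r)\ge\sqrt\delta/22\qquad\Longrightarrow\qquad\varepsilon^*(\delta)\ge\eta r.\tag{13}$$

By symmetry, $P$ and $Q$ have the same normalizing constant. Hence $Q(\theta_1\ge r)\le e^{-2\eta r}P(\theta_1\ge r)$. Privacy at a level $\varepsilon<\eta r$ would give

$$\delta\ge(1-e^{-\eta r})P(\theta_1\ge r)\ge\frac{\min\{1,s\}}2\cdot\frac{\sqrt\delta}{22}\ge\frac{50}{22}\,\delta.$$

This contradiction proves (13).

*Step 2: the Gaussian terms.* Take $U=0$. Under $P$, the coordinate $\theta_1$ has weights $\exp(-(\theta_1-\eta\sigma^2)^2/2\sigma^2)$, whose sum is at most $4\sigma$. Put $u=\sqrt{\frac12\log(1/\delta)}\ge2$ and $r=\eta\sigma^2+u\sigma$. The interval $[r,r+\sigma]$ contains at least $\sigma/2$ integers. Each has weight at least $e^{-(u+1)^2/2}\ge\sqrt\delta/e$. Hence $P(\theta_1\ge r)\ge\sqrt\delta/(8e)\ge\sqrt\delta/22$, and (13) gives

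$$\varepsilon^*(\delta)\ge s^2+s\sqrt{\tfrac12\log(1/\delta)}.\tag{14}$$

If $\Lambda<256$, then $\Gamma\le128u$, and the theorem follows from (14).

*Step 3: the tilted valley.* Suppose that $\Lambda\ge256$. Set

$$k=\min\{d-1,\lfloor(\Lambda/256)^2\rfloor\},\qquad\lambda=\frac\Lambda{4\sqrt k},\qquad R=\Big\lceil\frac{\sigma\sqrt{\lambda k}}4\Big\rceil.$$

Then $k\ge1$ and $\lambda\ge64$. Also $k\ge\frac12\min\{d,(\Lambda/256)^2\}$. It follows that

$$\lambda k\ge\frac{\Gamma^2}{1500},\qquad2\sigma\le\frac{\sigma\sqrt{\lambda k}}4\le R\le\frac{3\sigma\sqrt{\lambda k}}8.\tag{15}$$

Define the convex function

$$U(\theta)=\sum_{i=2}^{k+1}\Big(\lambda\Big|\theta_i-\frac12-\frac{\theta_1}{2R}\Big|-\frac{\theta_i}{2\sigma^2}\Big).$$

Its Lipschitz constant is at most

$$\Big(\lambda+\frac12\Big)\sqrt k+\frac{\lambda k}{2R}\le\Big(\lambda+\frac12+2\sqrt\lambda\Big)\sqrt k\le2\lambda\sqrt k=\frac\Lambda2\le(n-1)\eta.$$

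The linear part of $U$ recenters the prior at $1/2$ in coordinates $2,\dots,k+1$. Under $\mu$, the marginal of $\theta_1$ is therefore proportional to

$$e^{-\theta_1^2/2\sigma^2}\,w\Big(\frac{\theta_1}{2R}\Big)^k,\qquad w(t):=\sum_{y\in\mathbb Z+1/2}\exp\Big(-\lambda|y-t|-\frac{y^2-1/4}{2\sigma^2}\Big).$$

The function $w$ is even, so this marginal is symmetric.

For $|t|\le1/4$, we have $w(t)\le2e^{-\lambda/4}/(1-e^{-\lambda})\le3e^{-\lambda/4}$. For $3/8\le t\le1/2$, the term $y=1/2$ gives $w(t)\ge e^{-\lambda/8}$. There are at most $3R/2$ integers in $[-R/2,R/2]$, and at least $R/4$ in $[3R/4,R]$. Using (15) and $\log3\le\lambda/32$, we find

$$\frac{\mu(|\theta_1|\le R/2)}{\mu(\theta_1>R/2)}\le6\,(3e^{-\lambda/8})^k\,e^{R^2/2\sigma^2}\le6\exp\Big(\lambda k\Big(\frac1{32}-\frac18+\frac9{128}\Big)\Big)\le6.$$

By symmetry, $\mu(\theta_1>R/2)\ge1/8$. The density of $P$ with respect to $\mu$ is increasing in $\theta_1$, so $P(\theta_1\ge R/2)\ge1/8$ as well. Applying (13) with $r=R/2\ge\sigma$ gives

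$$\varepsilon^*(\delta)\ge\frac{\eta R}2\ge\frac{s\sqrt{\lambda k}}8\ge\frac{s\Gamma}{310}.$$

Averaging this bound with (14) proves the theorem. $\square$

*Proof of Proposition 8.* Again take $h=1$ and $\eta=\beta L$. For a positive integer $R$, let $v=(R,1,0,\dots,0)$. The segment $[0,v]$ contains no lattice points other than its endpoints. Choose $t\in\mathbb R$ with $e^{-tR}\pi(v)=\pi(0)$. For large $n$, the function

$$U(\theta)=\big((n-1)\eta-|t|\big)\operatorname{dist}(\theta,[0,v])+t\theta_1$$

is convex and $(n-1)\eta$-Lipschitz. Define $P$ and $Q$ as in Step 1 of the preceding proof.

Since $|\theta_1|\le R+\operatorname{dist}(\theta,[0,v])$, the functions $e^{-U\pm\eta\theta_1}$ are uniformly bounded for large $n$. They tend to zero at every lattice point other than $0$ and $v$. By dominated convergence, as $n\to\infty$,

$$P(v)\to\frac1{1+e^{-\eta R}},\qquad Q(v)\to\frac1{1+e^{\eta R}}.$$

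If $R$ was chosen large enough, then $P(v)>e^\varepsilon Q(v)+\delta$ for all large $n$. This strict inequality persists when the losses are made non-negative as in Step 1. $\square$
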